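# Keep Your Noise: A Short Proof that Multi-Step Consistency Sampling Degrades

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models generate good samples in one or two steps, yet extra steps can make their samples worse. Sabour, Fidler and Kreis showed that this happens for Gaussian data even when the model is arbitrarily accurate. We give a short proof of their theorem, with the same model, the same sampler and the full range of parameters. Below a fixed noise level, every sampling step keeps all the variance it receives and adds more, so the error diverges by a single telescoping sum. Divergence is the conclusion reached by the original proof. We also show that, from some point on, each additional step strictly increases the Wasserstein-2 error.

## 1 Introduction

A consistency model [2] sends a noisy input to a clean sample in one evaluation. To use more evaluations, one adds fresh noise to the output and applies the model again. For the exact model, this leaves the data distribution unchanged. For an approximate model, each step receives the errors of the earlier ones.

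Sabour, Fidler and Kreis [1, Theorem 3.1] showed that no positive error tolerance rules out a deterioration. They perturb the exact model for Gaussian data and prove that the variance of the samples tends to infinity with the number of steps. Their argument passes through four auxiliary sequences, compares the last of these with the moving fixed points of a family of affine contractions, and ends in a contradiction with two cases.

We replace that analysis with one inequality. At every sufficiently small noise level $t$, a step of the perturbed model satisfies

$$\text{output variance}\;\ge\;\text{input variance}+t^2 .$$

The threshold for $t$ does not depend on the number of steps, so the increments add up without bound as the schedule is refined.

**Contributions.** *(i)* We prove the theorem of [1] by summing this inequality. The proof covers the explicit form stated in their appendix, for every data variance and every perturbation size. *(ii)* We show that the error of the same model is eventually strictly increasing. This is the strongest reading of their statement, and divergence alone does not imply it.

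## 2 Background

**Flow Matching.** Let $\mathbf x_0\sim p_{\rm data}$ and $\mathbf x_1\sim\mathcal N(\mathbf 0,\mathbf I)$ be independent vectors in $\mathbb R^d$, and put $\mathbf x_t=(1-t)\mathbf x_0+t\mathbf x_1$ for $t\in[0,1]$. The probability flow ODE (PF-ODE) has velocity field $\mathbf v^*(\mathbf x,t)=\mathbb E[\mathbf x_1-\mathbf x_0\mid \mathbf x_t=\mathbf x]$.

**Consistency Models.** A consistency model (CM) is a map $\mathbf f(\mathbf x,t)$ with $\mathbf f(\mathbf x,0)=\mathbf x$. The optimal CM $\mathbf f^*$ follows the PF-ODE from time $t$ to time $0$.

**Multi-Step Sampling.** As in [1], the $n$-step sampler uses the uniform schedule $t_k=k/n$. It starts from $\mathbf y_{n+1}=\mathbf 0$, draws independent $\mathbf z_k\sim\mathcal N(\mathbf 0,\mathbf I)$, and computes

$$\mathbf y_k=\mathbf f\big((1-t_k)\mathbf y_{k+1}+t_k\mathbf z_k,\;t_k\big),\qquad k=n,\dots,1. \tag{1}$$

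Since $t_n=1$, the first input is pure noise. We write $D_n$ for the Wasserstein-2 distance between the law of the output $\mathbf y_1$ and $p_{\rm data}$.

**Distance between Gaussians.** For $V,c>0$,

$$W_2\big(\mathcal N(\mathbf 0,V\mathbf I),\,\mathcal N(\mathbf 0,c^2\mathbf I)\big)=\sqrt d\,\big|\sqrt V-c\big|. \tag{2}$$

Indeed, the triangle inequality in $L^2$ gives this lower bound for every coupling, and the coupling $(\sqrt V\mathbf z,c\mathbf z)$ attains it.

## 3 Error Accumulation in Consistency Sampling

### 3.1 Low-Noise Steps Only Add Variance

**Theorem 3.1** (Proof in Appendix). *Let $p_{\rm data}=\mathcal N(\mathbf 0,c^2\mathbf I)$ with $c>0$. For every $\delta>0$ there is a CM $\mathbf f\ne\mathbf f^*$ satisfying*

$$\mathbb E\,\|\mathbf f(\mathbf x_t,t)-\mathbf f^*(\mathbf x_t,t)\|_2^2<\delta\qquad\text{for all }t\in[0,1],$$

*whose sampling error has the following properties:*

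*(a) $D_n\to\infty$ as $n\to\infty$.*

*(b) There is an integer $N$ such that $D_{n+1}>D_n$ for all $n\ge N$.*

Part (a) is what the proof in [1] establishes. It already gives an $N$ with $D_n>D_N$ for all $n>N$, namely the last index at which $D_n$ is minimal.

The model is linear, so a step at level $t$ multiplies the incoming variance by a factor $a(t)$ and adds a term $b(t)$. The perturbation raises $a(t)$ to first order in $t$, whereas denoising lowers it only to second order. Hence $a(t)\ge1$ on a fixed interval $[0,\tau]$, and on this interval the added terms accumulate.

### 3.2 Eventually Every Extra Step Hurts

Part (b) excludes oscillation of the error on its way to infinity. The output variance is a sum of contributions from the $n$ noise injections. Almost all of it comes from injections near level $\tau$, since these are amplified the most. Passing from $n$ to $n+1$ steps multiplies each of those contributions by at least a fixed factor greater than one.

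## 4 Related Work

**Degradation with More Steps.** The closest work is [1], and we know of no other proof of its theorem. The Gaussian example, the perturbed model and the reduction to a scalar variance recursion are all due to its authors. We rederive what we need, tracking the variance after denoising where they track it after renoising. Earlier, Kim et al. [3] discussed error accumulation in multi-step CM sampling as a motivation for consistency trajectory models.

**Upper Bounds.** Lyu et al. [4], Chen et al. [5] and Spagnoletti et al. [6] bound the multi-step error from above for broad classes of targets. Proposition 3.1 of [6] unrolls a one-step recursion into a sum of products, as we do in Eq. (5). Its authors note that their bound does not by itself imply deterioration.

**Laplace's Method.** Restricting a sum to the terms near its exponential peak is classical; see de Bruijn [7]. We use this idea only for part (b), and prove the required estimate directly.

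## 5 Conclusions

The perturbed model of [1] never reduces variance at low noise levels, so the sampler keeps all the noise injected there. This observation proves divergence. Comparing consecutive schedules term by term then shows that the error eventually increases with every step.

# Appendix

## A Limitations

As in [1], the theorem exhibits arbitrarily accurate models that degrade. It does not assert that every inexact model does. Our proof of part (b) is specific to the uniform schedule and does not locate the smallest $N$.

## B Proofs

Throughout, $p_{\rm data}=\mathcal N(\mathbf 0,c^2\mathbf I)$ and $\sigma_t=\sqrt{t^2+(1-t)^2c^2}$. Theorem 3.1 follows from the two statements below by choosing $\epsilon>0$ with $d\epsilon^2<\delta$.

### B.1 Theorem: Low-Noise Steps Only Add Variance

**Theorem B.1** (Restated from Theorem 3.1(a)). *The optimal CM is $\mathbf f^*(\mathbf x,t)=c\,\mathbf x/\sigma_t$. For every $\epsilon>0$, the CM*

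$$\mathbf f_\epsilon(\mathbf x,t)=g(t)\,\mathbf x,\qquad g(t)=\frac{c+\epsilon t}{\sigma_t},$$

*satisfies $\mathbb E\|\mathbf f_\epsilon(\mathbf x_t,t)-\mathbf f^*(\mathbf x_t,t)\|_2^2=d\epsilon^2t^2$ and $D_n\to\infty$.*

*Proof.* **The models.** The vectors $\mathbf x_t$ and $\mathbf x_1-\mathbf x_0$ are centered and jointly Gaussian. The first has covariance $\sigma_t^2\mathbf I$, and their cross-covariance is $(t-(1-t)c^2)\mathbf I=\sigma_t\dot\sigma_t\mathbf I$. Thus $\mathbf v^*(\mathbf x,t)=(\dot\sigma_t/\sigma_t)\mathbf x$, and solutions of the PF-ODE are proportional to $\sigma_t$. Since $\sigma_0=c$, this gives the formula for $\mathbf f^*$. Also $g(0)=1$, so $\mathbf f_\epsilon$ is a CM. Its error is $\epsilon t\,\mathbf x_t/\sigma_t$, which has mean square $d\epsilon^2t^2$.

**One step.** By Eq. (1), $\mathbf y_k\sim\mathcal N(\mathbf 0,u_k\mathbf I)$, where $u_{n+1}=0$ and

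$$u_k=a(t_k)\,u_{k+1}+b(t_k),\qquad a(t)=(1-t)^2g(t)^2,\quad b(t)=t^2g(t)^2. \tag{3}$$

For $t\in(0,1]$, expanding the square gives

$$a(t)-1=\frac{t^2}{\sigma_t^2}\left[(1-t)^2\Big(\frac{2c\epsilon}{t}+\epsilon^2\Big)-1\right]. \tag{4}$$

The bracket decreases strictly from $+\infty$ to $-1$. Let $\tau\in(0,1)$ be its zero, which does not depend on $n$.

**Summing the steps.** If $t_k\le\tau$, then $g(t_k)^2\ge a(t_k)\ge1$, so $u_k\ge u_{k+1}+t_k^2$. The output variance $V_n:=u_1$ therefore satisfies

$$V_n\;\ge\;\sum_{k=1}^{\lfloor\tau n\rfloor}\frac{k^2}{n^2}\;\ge\;\frac{\lfloor\tau n\rfloor^3}{3n^2}\;\longrightarrow\;\infty .$$

By Eq. (2), $D_n\to\infty$. $\qquad\blacksquare$

**Intuition:** Renoising shrinks the current sample by $1-t$. At low noise levels, the perturbed model stretches it by at least $1/(1-t)$. The old sample comes back at full size or larger, together with the new noise.

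### B.2 Theorem: Eventually Every Extra Step Hurts

The proof above recovers everything that the proof in [1] establishes. The next statement goes beyond it.

**Theorem B.2** (Restated from Theorem 3.1(b)). *For every $\epsilon>0$, the model $\mathbf f_\epsilon$ satisfies $D_{n+1}>D_n$ for all sufficiently large $n$.*

*Proof.* All asymptotic estimates below are uniform in $k$, with $c$ and $\epsilon$ fixed. Unrolling Eq. (3) gives a sum of positive terms,

$$V_n=\sum_{k=1}^n T_{n,k},\qquad T_{n,k}=b(k/n)\,P_{n,k},\qquad P_{n,k}=\prod_{j=1}^{k-1}a(j/n). \tag{5}$$

Let $L(x)=\int_0^x\log a(t)\,dt$, a smooth function on $[0,1)$. By Eq. (4), it increases strictly up to $\tau$ and decreases strictly afterwards. So $\lambda:=L(\tau)>0$ and $L'(\tau)=0$. By continuity, we can fix $0<\alpha<\tau<\beta<1$ such that

$$L(x)-xL'(x)\ge\lambda/2\qquad\text{for }x\in[\alpha,\beta].$$

Since $\log a$ has bounded second derivative on $[0,\beta]$, the trapezoid rule with step $1/n$ has error $O(n^{-2})$ there. Together with $a(0)=1$, this gives

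$$P_{n,k}=a(x)^{-1/2}\exp\!\big(nL(x)+O(1/n)\big)\qquad\text{for }x=k/n\le\beta. \tag{6}$$

**Terms outside $[\alpha,\beta]$ are negligible.** Put $\mu=\max\{L(\alpha),L(\beta)\}<\lambda$. If $k/n<\alpha$, then $P_{n,k}=O(e^{n\mu})$ by Eq. (6). If $k/n>\beta$ and $n$ is large, then $P_{n,k}\le P_{n,\lfloor\beta n\rfloor}=O(e^{n\mu})$, because the extra factors have $j/n>\tau$ and so are less than one.

As $b$ is bounded, these terms contribute $O(ne^{n\mu})$ to $V_n$. By Eq. (6), the single term $k=\lceil\tau n\rceil$ is at least a positive constant times $e^{n\lambda}$. Hence the terms with $k/n\in[\alpha,\beta]$ sum to $(1-o(1))V_n$.

**Terms inside $[\alpha,\beta]$ grow.** Let $x=k/n\in[\alpha,\beta]$ and $x'=k/(n+1)=x-x/(n+1)$. Taylor's formula gives

$$(n+1)L(x')-nL(x)=L(x)-xL'(x)+O(1/n)\ge\lambda/2-o(1).$$

The prefactor $b\,a^{-1/2}$ is positive and continuous on $[\alpha/2,\beta]$, so its values at $x'$ and $x$ have ratio $1+o(1)$. Applying Eq. (6) to $n$ and $n+1$ yields

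$$T_{n+1,k}\ge(1-o(1))\,e^{\lambda/2}\,T_{n,k}.$$

Summing over these $k$, we obtain $V_{n+1}\ge(1-o(1))\,e^{\lambda/2}\,V_n$. Since $V_n\to\infty$, we have $V_{n+1}>V_n>c^2$ for all large $n$, and Eq. (2) gives $D_{n+1}>D_n$. $\qquad\blacksquare$
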